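# When Balancing More Covariates Backfires: The Reference Population for Balanced Group Effects in Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced group average treatment effect on the treated (BGATT) compares two groups after a subset of their covariates has been reweighted to a common reference distribution. We ask whether enlarging this subset can make the groups less comparable. Balancing *backfires* if it strictly enlarges the set of group effects that composition alone can produce. We give a necessary and sufficient condition for this to be possible. The pooled reference that defines BGATT never backfires relative to no balancing, but it can backfire whenever a covariate is added to a set on which the groups differ. Among all rules for choosing a reference, the only ones that never backfire are the weighted geometric means of the two group distributions. Up to monotone transformations, Rényi divergences are the only imbalance measures that any rule is guaranteed not to increase. We also give a $\sqrt n$-consistent estimator for the symmetric geometric rule and extend the analysis to staggered adoption.

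## 1 Introduction

A policy may have different average effects for two groups simply because the groups contain different people. For Difference-in-Differences (DiD) designs, Bearth, van 't Hoff and Johansen (2026), henceforth BHJ, address this with the BGATT. They split the covariates as $X=(W,V)$ and give both groups the same distribution of $W$, leaving the distribution of $V$ given $W$ unchanged. The common distribution is that of all treated units. They prefer this pooled reference to the distribution of either group because it treats the groups symmetrically.

Balancing nothing leaves all compositional differences in place, and balancing all of $X$ removes them. It is tempting to regard each covariate moved from $V$ to $W$ as a step from the first situation to the second. However, reweighting $W$ also reweights $V$. This paper asks whether such a step can leave the groups unambiguously further apart, and which reference populations rule this out. We count a step as a failure only if every pair of group effects that composition could produce before the step can still be produced after it, and some new pairs appear.

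The first contribution is an exact criterion. Let $p_0,p_1$ be the group distributions of $W$ and let $r$ be the reference. Failure is impossible, whatever the remaining covariates, if and only if $r\ge p_1^\alpha p_0^{1-\alpha}$ for some $\alpha\in[0,1]$ or $r\le p_1^\alpha p_0^{1-\alpha}$ for some $\alpha\notin[0,1]$. The pooled reference passes this test on the first balancing step and can fail it on later steps. Overlap weights can fail on the first step.

The second contribution, and the main result, characterizes the rules that never fail. They are exactly
$$r\;\propto\;p_1^{\alpha}p_0^{1-\alpha},\qquad \alpha\in\mathbb R\text{ fixed}.$$
We assume no functional form and no continuity of the rule. The family contains the two classical one-group references, and its only member that is symmetric in $p_0$ and $p_1$ is $r\propto\sqrt{p_0p_1}$. Pooling therefore gains symmetry by giving up a guarantee that the classical references have. The geometric mean keeps both.

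The third contribution describes the limits of that guarantee. If any rule at all is certain not to increase a measure of imbalance, the measure must be a function of a single Rényi divergence. In particular, no rule can ensure that the largest spurious gap never grows.

Section 2 discusses related work and Section 3 gives the definitions. Section 4 contains the main results and an example. Section 5 treats estimation, Section 6 treats staggered adoption, and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Literature Review

The paper draws on work on reference populations, on the side effects of balancing, and on the comparison of experiments.

The choice of reference is an old problem in standardization and decomposition (Kitagawa, 1955; Oaxaca, 1973; Blinder, 1973; Keiding and Clayton, 2014). Quintero et al. (2026) show that it can reverse the conclusions of a decomposition. Bearth and Lechner (2024) introduce partially balanced group effects, which BHJ carry over to DiD. Li, Morgan and Zaslavsky (2018) choose the reference to minimize variance.

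Geometric weights themselves are not new. They define the price index of Walsh (1901), which Diewert (2001) singles out among baskets formed by a cellwise mean, using symmetry and scale invariance. The square-root tilt of the propensity score belongs to the family in Zhao (2019). Our characterization allows arbitrary rules and rests on a different requirement, namely what happens to the covariates left unbalanced.

Brooks and Ohsfeldt (2013) and King and Nielsen (2019) document that particular propensity score procedures can worsen particular measures of balance. We study a deterioration that does not depend on the choice of measure, in the order of Blackwell (1953), and determine exactly when it can occur. We know of no earlier criterion of this kind.

The closest mathematical work is Mu, Pomatto, Strack and Tamuz (2021). They show that the divergences of Rényi (1961) generically govern Blackwell dominance in large samples. They also show that additive divergences satisfying data processing and a finiteness condition are mixtures of Rényi divergences. Later characterizations likewise assume additivity or a product rule (Balsubramani, 2026; Cruz, Calmon and Yu, 2026). Frankel and Volij (2011) obtain the corresponding segregation indices from an independence axiom. Theorem 3 assumes neither additivity nor independence. The telescoping chains in our proof of Theorem 1 are related to the catalyst construction of Duan et al. (2005), which Mu et al. also use.

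## 3 Setup and Definition of Backfiring

### 3.1 Setup and notation

Let $D$ indicate treatment, let $Z\in\{0,1\}$ be the group, and fix $\rho=\Pr(Z=1\mid D=1)\in(0,1)$. Write $P_z$ for the distribution of $X=(W,V)$ given $D=1,Z=z$, and $p_z$ for its $W$-marginal. Put
$$\pi(w)=\Pr(Z=1\mid D=1,W=w),\qquad \tau(x,z)=E[Y_1(1)-Y_1(0)\mid D=1,X=x,Z=z].$$
Outside Section 5, $V$ may include unrecorded characteristics.

**Assumption 1 (Common support).** Covariates take finitely many values, and each value has positive probability in both groups.

This assumption is maintained unless stated otherwise, so our impossibility results do not rely on a failure of overlap. A *pair* $P=(P_0,P_1)$ consists of two positive distributions on one finite set. It is *nondegenerate* if $P_0\ne P_1$.

A *reference* is a positive distribution $r$ for $W$. Balancing $W$ to $r$ produces the pair
$$Q_z(w,v)=r(w)P_z(v\mid w)=c_z(w)P_z(w,v),\qquad c_z(w)=\frac{r(w)}{p_z(w)},$$
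and the balanced effects $\gamma^B(z)=\sum_x\tau(x,z)Q_z(x)$.

A *rule* assigns a reference $r_p$ to every pair $p$ on every finite set. It may depend on $\rho$. We write $Q^W$ for the resulting pair, with $Q^W=P$ when $W$ is empty. BHJ use the *pooled rule* $r_p=\rho p_1+(1-\rho)p_0$.

For $\alpha\in\mathbb R$ define
$$h_\alpha(p)=p_1^\alpha p_0^{1-\alpha},\qquad H_\alpha(p)=\sum_w h_\alpha(p)(w),\qquad \bar h_\alpha(p)=\frac{h_\alpha(p)}{H_\alpha(p)}.$$
The *geometric rule of order $\alpha$* is $r_p=\bar h_\alpha(p)$. By Jensen's inequality, $H_\alpha\le1$ for $\alpha\in[0,1]$ and $H_\alpha\ge1$ otherwise. We normalize the Rényi divergence as
$$R_\alpha(p)=\frac{\log H_\alpha(p)}{\alpha(\alpha-1)}\ge0,$$
with limits $R_1(p)=\mathrm{KL}(p_1\|p_0)$ and $R_0(p)=\mathrm{KL}(p_0\|p_1)$.

### 3.2 Definition of backfiring

Suppose that group status does not moderate the effect, so that $\tau(x,z)=\tau(x)$, and scale effects to lie in $[0,1]$. The possible values of $(\gamma^B(0),\gamma^B(1))$ form the *spurious set*
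$$\mathcal S(Q)=\Big\{\Big(\sum_x\tau(x)Q_0(x),\ \sum_x\tau(x)Q_1(x)\Big):0\le\tau\le1\Big\}.$$
Every point off the diagonal is a group gap caused by composition alone. Balancing all of $X$ collapses the set onto the diagonal.

**Definition.** A move from $P$ to $Q$ *backfires* if $\mathcal S(P)\subsetneq\mathcal S(Q)$. A rule *never backfires* if there is no population, with $W$ a subvector of $W'$ and $W'$ a subvector of $X$, in which the move from $Q^W$ to $Q^{W'}$ backfires.

By Blackwell (1953), $\mathcal S(P)\subseteq\mathcal S(Q)$ holds exactly when $P$ can be obtained by applying one Markov kernel to both members of $Q$. After a backfire, the covariates are thus strictly more informative about group membership than before. Our proofs use only the following elementary facts.

**Lemma 1.** Let $M_P(y)=\sum_x\min\{yP_0(x),P_1(x)\}$ for $y>0$.

(a) $\mathcal S(P)\subseteq\mathcal S(Q)$ if and only if $M_Q\le M_P$.

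(b) If $\mathcal S(P)\subsetneq\mathcal S(Q)$, then $R_\alpha(P)<R_\alpha(Q)$ for every $\alpha\in\mathbb R$.

*Proof.* The set $\mathcal S(P)$ is compact and convex. Its support function is $1-M_P(y)$ in direction $(-y,1)$ and $y-M_P(y)$ in direction $(y,-1)$. In the remaining directions it does not depend on $P$. This proves (a).

For smooth $f$ with $f(1)=0$, Taylor's formula gives
$$\sum_xP_0f(P_1/P_0)=\int_0^\infty f''(y)\{\min(y,1)-M_P(y)\}\,dy.$$
With $f''(y)=y^{\alpha-2}$, the left side is $\{H_\alpha(P)-1\}/\{\alpha(\alpha-1)\}$, or $R_\alpha(P)$ if $\alpha\in\{0,1\}$. In either case it is strictly increasing in $R_\alpha(P)$. Since $M_P$ and $M_Q$ are continuous, (b) follows. ∎

## 4 Characterization, Decomposition and Interpretation

### 4.1 Characterization

Write $\gtrless_\alpha$ for $\ge$ when $\alpha\in[0,1]$ and for $\le$ otherwise. Call $r$ *$\alpha$-admissible* for $p$ if $r\gtrless_\alpha h_\alpha(p)$ in every cell. Equivalently,
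$$(1-\alpha)\log c_0(w)+\alpha\log c_1(w)\ \gtrless_\alpha\ 0\qquad\text{for all }w.\tag{1}$$
For $\alpha\in\{0,1\}$ this means $r=p_\alpha$. An *extension* of $p$ is a pair for $(W,V)$, with any finite $V$, whose $W$-marginal is $p$.

**Theorem 1 (When balancing can backfire).** Fix a pair $p$ and a reference $r$.

(a) For each $\alpha$, the inequality $R_\alpha(Q)\le R_\alpha(P)$ holds for all extensions $P$ if and only if $r$ is $\alpha$-admissible.

(b) Balancing backfires for some extension if and only if $r$ is not $\alpha$-admissible for any $\alpha\in\mathbb R$.

*Proof.* See Appendix A.1. ∎

A question about all possible covariates $V$ thus reduces to linear inequalities in one unknown, which involve only $p$ and $r$.

As an application, take $\rho=1/2$, $p_0=(0.01,0.90,0.09)$ and $p_1=(0.09,0.90,0.01)$. Overlap weights use $r\propto p_0p_1/(p_0+p_1)$, so $r=(1,50,1)/52$. The middle cell rules out $\alpha\notin[0,1]$, because $50/52>0.9$. The outer cells rule out $\alpha\in[0,1]$, because their values of $h_\alpha$ have product $0.03^2>52^{-2}$. Overlap weighting can therefore backfire relative to no balancing. The pooled rule is safe on this first step, but not afterwards.

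**Proposition 1 (The pooled rule).**

(a) For every $W$, $R_\rho(Q^W)\le R_\rho(P)$, so the move from $P$ to $Q^W$ never backfires.

(b) If the marginal pair of $W$ is nondegenerate, there are a binary covariate $U$ and a further covariate $V$ such that the move from $Q^W$ to $Q^{(W,U)}$ backfires.

*Proof.* The arithmetic–geometric mean inequality says that the pooled reference is $\rho$-admissible, which gives (a).

For (b), pick cells $a,b$ with $\pi(a)>\pi(b)$, and let $\bar\pi$ be the average of these two shares. Choose $U$ so that the subcells $(a,1)$ and $(b,1)$ both have group share $\bar\pi$. This is possible if the subcells are small.

The pair $Q^{(W,U)}$ arises from $Q^W$ by balancing $(W,U)$. In subcell $(w,1)$, for $w\in\{a,b\}$, the multipliers are
$$c_0=\frac{1-\pi(w)}{1-\bar\pi},\qquad c_1=\frac{\pi(w)}{\bar\pi}.$$
For each $z$, the two values of $c_z$ have product below one, so (1) fails for $\alpha\in[0,1]$. Subcell $(a,1)$ has $c_1>1>c_0$, so (1) fails for $\alpha>1$. Subcell $(b,1)$ has $c_0>1>c_1$, so it fails for $\alpha<0$. Theorem 1(b) supplies the conditional distributions of $V$. ∎

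The main result identifies every rule that avoids this problem.

**Theorem 2 (Only geometric rules never backfire).** A rule never backfires if and only if there is an $\alpha\in\mathbb R$ such that
$$r_p(w)=\frac{p_1(w)^\alpha\,p_0(w)^{1-\alpha}}{\sum_{w'}p_1(w')^\alpha\,p_0(w')^{1-\alpha}}\qquad\text{for every pair }p.$$
The only such rule that is unchanged when $p_0$ and $p_1$ are interchanged is the square-root rule $r_p\propto\sqrt{p_0p_1}$.

*Proof.* Sufficiency is shown in Section 4.2 and necessity in Appendix A.2. Interchanging $p_0$ and $p_1$ replaces $\alpha$ by $1-\alpha$, which gives the last claim. ∎

The orders $\alpha=0$ and $\alpha=1$ are the one-group references of Oaxaca and Blinder. A researcher who wishes to stay close to the pooled population can take $\alpha=\rho$, which agrees with the pooled rule to first order in $p_1-p_0$.

### 4.2 Decomposition

Under the geometric rule of order $\alpha$, substitution gives $H_\alpha(Q^W)=H_\alpha(P)/H_\alpha(p)$. Hence
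$$\underbrace{R_\alpha(P)}_{\text{total imbalance}}=\underbrace{R_\alpha(p)}_{\text{imbalance in }W}+\underbrace{R_\alpha(Q^W)}_{\text{remaining imbalance}}.\tag{2}$$
This is the familiar chain rule for Rényi divergences. For $\alpha\in\{0,1\}$ it is the chain rule for Kullback–Leibler divergence.

Let $W'$ contain $W$ and have marginal pair $p'$. Applying (2) with $p'$ in place of $P$ gives $R_\alpha(p')\ge R_\alpha(p)$. Therefore $R_\alpha(Q^{W'})\le R_\alpha(Q^W)$, and Lemma 1(b) excludes a backfire. The reduction in imbalance is $R_\alpha(p')-R_\alpha(p)$, which can be computed without observing the remaining covariates. For $\alpha\in(0,1)$ the same argument applies to arbitrary covariates with overlap, with integrals in place of sums.

For the square-root rule, both parts of (2) have a direct meaning. Let $\bar Q\propto(\sqrt{Q_0}+\sqrt{Q_1})^2$, a population midway between the balanced groups. The Cauchy–Schwarz inequality gives
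$$\max_{\tau\text{ nonconstant}}\frac{\{\gamma^B(1)-\gamma^B(0)\}^2}{\operatorname{Var}_{\bar Q}\tau(X)}=\sum_x\frac{(Q_1-Q_0)^2}{\bar Q}=4\Big\{1-\frac{H_{1/2}(P)^2}{H_{1/2}(p)^2}\Big\}.$$
So the largest spurious gap, standardized in this way, cannot rise when covariates are added to $W$. The cost is the design effect of the weights, $\sum_wr(w)^2/p_z(w)=H_{1/2}(p)^{-2}$, which is the same in both groups.

### 4.3 Illustrative example: sector, education and occupation

Consider 400 treated men and 400 treated women. The entries below are counts of (men, women).

| Sector | Education | All units | Of which in a mixed occupation |
|---|---|---|---|
| A | high | (75, 75) | (60, 30) |
| A | low | (225, 25) | none |
| B | high | (75, 75) | (30, 60) |
| B | low | (25, 225) | none |

Everyone else works in a single-gender occupation, and occupation is never balanced. This departs from Assumption 1 only to shorten the arithmetic. Lemma 1(a) remains valid, and only the two mixed types contribute to $M_Q$. Their masses $(Q_0,Q_1)$ are as follows.

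| Balanced covariates | Mixed type in A | Mixed type in B |
|---|---|---|
| Sector, under either rule | (0.10, 0.15) | (0.15, 0.10) |
| Sector and education, pooled | (0.15, 0.075) | (0.075, 0.15) |
| Sector and education, square-root | (0.20, 0.10) | (0.10, 0.20) |

Compare each of the last two rows with the first after interchanging its two entries, which does not affect $M_Q$. Under the pooled rule both mixed types shrink. Adding education therefore strictly enlarges the spurious set, and the largest spurious gap, $1-M_Q(1)$, rises from $0.80$ to $0.85$. Under the square-root rule both types grow, and the same step strictly shrinks the spurious set.

### 4.4 Interpretation of the guarantee

Theorem 2 says that the spurious set never strictly expands. It does not say that the set always shrinks, or that the gap falls for each fixed $\tau$. One may ask whether another rule controls a more familiar summary of imbalance.

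An *imbalance measure* is a real function $\mathcal I$ on pairs with three properties:

1. It is continuous on the pairs on each fixed finite set.
2. It does not increase when one Markov kernel is applied to both groups.
3. It strictly decreases when a nondegenerate pair is *diluted*, meaning that all masses are multiplied by $\theta\in(0,1)$ and a new value receives mass $1-\theta$ in both groups.

Examples are total variation, the area of $\mathcal S(P)$, and every $f$-divergence with strictly convex $f$.

**Theorem 3 (Only Rényi divergences can be controlled).** Fix an imbalance measure $\mathcal I$ and any rule. Then $\mathcal I(Q^W)\le\mathcal I(P)$ for all $P$ and $W$ if and only if, for some $\alpha\in\mathbb R$, $\mathcal I$ is a strictly increasing function of $R_\alpha$ and every $r_p$ is $\alpha$-admissible.

*Proof.* See Appendix A.3. ∎

The largest spurious gap equals the total variation distance. Splitting a covariate value into two with distinct likelihood ratios, both above one, leaves this distance unchanged and raises every $R_\alpha$. By Theorem 3, every rule therefore increases the largest spurious gap in some population. In particular, no rule always shrinks the spurious set.

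The pooled rule is $\alpha$-admissible for all $p$ only if $\rho y+1-\rho-y^\alpha$ has one sign on $y>0$. This function vanishes at $y=1$, so its derivative there must vanish, which forces $\alpha=\rho$. Up to monotone transformations, BGATT thus controls exactly one imbalance measure: the Rényi divergence whose order is the group share.

## 5 Influence Function and Estimation

The square-root estimand can be estimated by standard double machine learning (Chernozhukov et al., 2018), using the DiD residual of Sant'Anna and Zhao (2020). In this section $X$ is observed and may be continuous, and the data are $n$ independent and identically distributed units. Define
$$m_d(X,z)=E[Y_1-Y_0\mid D=d,X,Z=z],\qquad e=\Pr(D=1\mid X,Z),$$
$$\Delta_z(W)=E[m_1(X,z)-m_0(X,z)\mid D=1,Z=z,W],\qquad \bar\Delta=\tfrac12(\Delta_0+\Delta_1).$$
Under BHJ's assumptions of conditional parallel trends, no anticipation, overlap and exogeneity, $\tau=m_1-m_0$. With $s=\sqrt{\pi(1-\pi)}$, the balanced gap under the square-root rule is then
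$$\gamma^{\Delta S}=\frac{E[Ds(W)\{\Delta_1(W)-\Delta_0(W)\}]}{E[Ds(W)]}.$$
Put
$$\omega=Z\sqrt{\frac{1-\pi}{\pi}}+(1-Z)\sqrt{\frac{\pi}{1-\pi}},\qquad \xi=\Big\{D-\frac{(1-D)e}{1-e}\Big\}\{Y_1-Y_0-m_0(X,Z)\},$$
$$\psi=\omega\{2(2Z-1)(\xi-D\bar\Delta)-D\gamma^{\Delta S}\}.$$
Estimate $(e,m_0,\pi,\bar\Delta)$ by cross-fitting over a fixed number of equal folds, and set
$$\hat\gamma^{\Delta S}=\frac{2\,\mathbb E_n[\hat\omega(2Z-1)(\hat\xi-D\hat{\bar\Delta})]}{\mathbb E_n[D\hat\omega]}.$$

**Assumption 2 (Nuisance estimation).** Outcomes and estimated regressions are uniformly bounded. For some $\varepsilon>0$, $\pi,\hat\pi\in[\varepsilon,1-\varepsilon]$ and $e,\hat e\in[0,1-\varepsilon]$. All four estimators are consistent in $L_2$, and
$$\|\hat e-e\|\,\|\hat m_0-m_0\|+\|\hat\pi-\pi\|\,\|\hat{\bar\Delta}-\bar\Delta\|+\|\hat\pi-\pi\|^2=o_p(n^{-1/2}).$$

**Proposition 2 (Asymptotic normality).** Under Assumption 2, with $\phi=\psi/E[D\omega]$,
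$$\sqrt n(\hat\gamma^{\Delta S}-\gamma^{\Delta S})=\sqrt n\,\mathbb E_n\phi+o_p(1)\ \xrightarrow{d}\ N(0,E\phi^2).$$

*Proof.* See Appendix A.4. ∎

The term $\|\hat\pi-\pi\|^2$ is a cost relative to BGATT. It appears because the reference now depends on $\pi$.

## 6 Extension to Staggered Adoption

With staggered adoption, BHJ balance within each cohort $G=g$ and then average over cohorts with weights that do not depend on $z$. Fix an event time and positive weights $\lambda_g$ summing to one. Without and with balancing, the aggregate effects are means under
$$P_z(g,w,v)=\lambda_gP_z(w,v\mid g)\qquad\text{and}\qquad Q_z(g,w,v)=\lambda_g\,r_g(w)\,P_z(v\mid g,w).$$
Aggregation has already balanced the cohort. The first explicit balancing step is therefore a second step, and Proposition 1(a) no longer protects it.

**Proposition 3 (Staggered adoption).** Fix the shares $\rho_g=\Pr(Z=1\mid G=g)$. Pooled balancing within cohorts backfires for some distribution of $(W,V)$ if and only if the $\rho_g$ are not all equal. Square-root balancing within cohorts never backfires when $W$ is enlarged.

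*Proof.* If all shares equal $\rho$, the reference $\lambda_gr_g(w)$ is $\rho$-admissible for the pair $\lambda_gp_z(w\mid g)$. Otherwise the proof of Proposition 1(b) applies with cohorts as the cells, because $\lambda_g$ cancels from the multipliers. Under the square-root rule,
$$H_{1/2}(Q)=\sum_g\lambda_g\,\frac{H_{1/2}\{P(\cdot\mid g)\}}{H_{1/2}\{p(\cdot\mid g)\}},$$
which cannot fall when $W$ is enlarged. Lemma 1(b) completes the proof. ∎

## 7 Conclusion

Balancing an additional covariate can leave two groups unambiguously less comparable. This is possible under the pooled reference of BGATT and under every other rule except the weighted geometric means. A researcher who reports effects for a growing sequence of balancing sets, or who aggregates cohorts with different group shares, therefore has a reason to use a geometric reference.

The negative results describe what can happen and not how often it happens. Their proofs use finite but possibly large likelihood ratios. We have not characterized the safe rules under a prescribed bound on those ratios.

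## Appendix A Proofs

### A.1 Proof of Theorem 1

**Part (a).** Let $\alpha\notin\{0,1\}$, and let $H^w$ be the value of $H_\alpha$ for the conditional pair of $V$ in cell $w$. Then
$$H_\alpha(P)=\sum_wh_\alpha(p)(w)H^w,\qquad H_\alpha(Q)=\sum_wr(w)H^w.$$
For $\alpha\in(0,1)$ the $H^w$ range freely over $(0,1]$, and we need $H_\alpha(Q)\ge H_\alpha(P)$. This holds for all choices exactly when $r\ge h_\alpha(p)$. For $\alpha\notin[0,1]$ they range freely over $[1,\infty)$, and we need the reverse inequality. This holds for all choices exactly when $r\le h_\alpha(p)$.

For $\alpha\in\{0,1\}$, let $R^w\in[0,\infty)$ be the conditional divergences. Then
$$R_\alpha(P)-R_\alpha(Q)=R_\alpha(p)+\sum_w\{p_\alpha(w)-r(w)\}R^w.$$
This is always nonnegative exactly when $r\le p_\alpha$, that is, when $r=p_\alpha$.

**Part (b).** If $r$ is $\alpha$-admissible, part (a) and Lemma 1(b) exclude a backfire. Suppose that $r$ is admissible for no $\alpha$. We construct an extension that backfires.

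Describe a value of $X$ by its two masses $a=(a_0,a_1)$, and call it a *type*. Balancing turns a type $a$ in cell $w$ into $c(w)a$, where products are coordinatewise. Put $\mu_y(a)=\min(ya_0,a_1)$. By Lemma 1(a), it suffices to split each cell's mass vector into types so that
$$J(y)=M_P(y)-M_Q(y)=\sum_{\text{types}}\{\mu_y(a)-\mu_y(c(w)a)\}$$
is nonnegative for all $y$ and positive at $y=1$.

*Step 1: Three words.* A *word* is a finite sequence of cells $w_1,\dots,w_l$, and its product is $\prod_ic(w_i)$. We claim that there are words with products $A$, $B$ and $B'$ such that
$$A_0,A_1<1;\qquad B_1>1,\ B_1\ge B_0;\qquad B_0'>1,\ B_0'\ge B_1'.$$
If $p_0=p_1$, then $c_0=c_1$ and $r\neq p_0$, so single cells serve as words.

Now let $p$ be nondegenerate. We use Ville's theorem of the alternative. Given finitely many vectors $v(w)\in\mathbb R^2$, either some nonnegative combination has both coordinates positive, or some nonzero $\zeta\ge0$ satisfies $\zeta\cdot v(w)\le0$ for all $w$. In the first case the inequalities are strict, so the coefficients can be taken to be integers, and they define a word.

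- For $v=(-\log c_0,-\log c_1)$, the second case is (1) for some $\alpha\in[0,1]$. This is excluded, so $A$ exists.
- For $v=(\log c_1,\log c_1-\log c_0)$, the second case with $\zeta_1=0$ gives $p_0\le p_1$, and hence $p_0=p_1$. With $\zeta_1>0$ it gives $r\le h_\alpha(p)$ for $\alpha=1+\zeta_2/\zeta_1$, so $r$ is admissible (for $\alpha=1$, because $r\le p_1$ forces $r=p_1$). Both are excluded, so $B$ exists.
- Interchanging the groups gives $B'$.

*Step 2: Chains.* Given a word with product $C$ and a starting vector $a$, place the type $a\,c(w_1)\cdots c(w_{i-1})$ in cell $w_i$, for $i=1,\dots,l$. Balancing turns each of these types into the next one, and turns the last into $Ca$. The contribution of this *chain* to $J(y)$ telescopes to $\mu_y(a)-\mu_y(Ca)$. Its loss of group-1 mass telescopes to $(1-C_1)a_1$.

With parameters $\eta>0$, $N\in\mathbb N$ and $L>1$, use three chains:

- a central chain with product $A$, starting at $\eta(1,1)$;
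- an upper chain with product $B$, starting at $\eta(L^{-N-1},1)$;
- a lower chain with product $B'$, starting at $\eta(1,L^{-N-1})$.

Fix $\eta$ so small that, for all $N$ and $L$, the chains use at most half of each $p_z(w)$. Then fix $N$ with
$$1/N<\eta\min\{1-A_0,\ 1-A_1,\ B_1-1,\ B_0'-1\}.$$
From now on $L\to\infty$, and all $o(1)$ terms are uniform in $y$.

*Step 3: Filling the cells.* Let $b_z(w)\in[p_z(w)/2,\,p_z(w)]$ be the unused mass. For each level $j=1,\dots,N$, add to cell $w$ an upper filler and a lower filler,
$$\frac{f_1(w)}N(L^{-j},1)\qquad\text{and}\qquad\frac{f_0(w)}N(1,L^{-j}).$$
Here $f_0,f_1$ solve $f_z+\epsilon f_{1-z}=b_z$, with $\epsilon=N^{-1}\sum_jL^{-j}\le1/L$. For large $L$ we have $0<f_z(w)\le p_z(w)$, and every cell is filled exactly. Splitting types proportionally gives all cells the same number of types without changing $J$. We thus obtain an extension of $p$.

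Put $\delta=\eta(1-A_1)$ and $F=\sum_w\{1-c_1(w)\}f_1(w)$. Group 1 has total mass one before and after balancing. The lower chain and lower fillers carry group-1 mass $o(1)$. Therefore
$$\delta+F=\eta(B_1-1)+o(1).\tag{3}$$

*Step 4: The range $1\le y\le L^{N+1/2}$.* Choose $k\in\{0,\dots,N\}$ with $L^{k-1/2}\le y\le L^{k+1/2}$. For large $L$, the contributions to $J(y)$ are as follows.

- The central chain contributes $\eta\{1-\min(yA_0,A_1)\}\ge\delta$.
- The lower chain and lower fillers contribute $o(1)$, since $\mu_y(a)\le a_1$.
- The upper chain and the upper fillers with $j>k$ contribute $O(L^{-1/2})$, since $\mu_y(a)\le ya_0$.
- The upper fillers with $j=k$, if any, contribute at least $-\sum_wc_1(w)f_1(w)/N\ge-1/N$.
- For each $j<k$, the upper fillers satisfy $a_1\le ya_0$ before and after balancing, so they contribute exactly $F/N$.

With $\theta=\max(k-1,0)/N\in[0,1]$, equation (3) gives
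$$J(y)\ge\delta+\theta F-\frac1N-o(1)\ge\eta\min(1-A_1,\,B_1-1)-\frac1N-o(1)>0.$$

*Step 5: The range $y\ge L^{N+1/2}$.* For large $L$, every type outside the upper chain satisfies $a_1\le ya_0$ before and after balancing. Write $\mu_y(a)=a_1-(a_1-ya_0)_+$. The terms $a_1$ sum to one under both $P$ and $Q$, so they cancel. With $x=yL^{-N-1}$,
$$J(y)=\eta\{(B_1-B_0x)_+-(1-x)_+\}\ge\eta(B_1-1)(1-x)_+\ge0.$$

Finally, $\mu_y(a)=y\min(a_0,a_1/y)$. Steps 4 and 5 with the groups interchanged therefore cover $y\le1$. ∎

### A.2 Proof of necessity in Theorem 2

Suppose that the rule never backfires.

*Step 1: Consequences of Theorem 1.* Let $p'$ be a pair for $(W,U)$ with $W$-marginal $p$. Under $Q^W$, the vector $(W,U)$ has distributions $r_p(w)p_z'(u\mid w)$. The pair $Q^{(W,U)}$ results from balancing these to $r_{p'}$, and the conditional distributions of $V$ are unrestricted. Theorem 1(b) gives a real $\sigma$, which may depend on $p'$, such that
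$$r_{p'}(w,u)\ \gtrless_\sigma\ r_p(w)\,p_1'(u\mid w)^\sigma p_0'(u\mid w)^{1-\sigma}\qquad\text{for all }w,u.\tag{4}$$
If $p'_z(u\mid w)=k(u\mid w)$ for both $z$, the two sides of (4) both sum to one. Hence $r_{p'}(w,u)=r_p(w)k(u\mid w)$. Taking $W$ empty shows that a degenerate pair has its common distribution as its reference, as under every geometric rule.

Now let $a$ be a pair, let $k$ be a Markov kernel with positive entries, and put $b=ak$. The joint pair $a_z(w)k(u\mid w)$ has reference $r_a(w)k(u\mid w)$. Applying (4) with the roles of $W$ and $U$ exchanged gives, for some $\sigma$,
$$r_a(w)\,h_\sigma(b)(u)\ \gtrless_\sigma\ r_b(u)\,h_\sigma(a)(w).$$
Summing over $u$, or over $w$, yields
$$r_a\ \gtrless_\sigma\ \frac{h_\sigma(a)}{H_\sigma(b)},\qquad\frac{h_\sigma(b)}{H_\sigma(a)}\ \gtrless_\sigma\ r_b.\tag{5}$$

*Step 2: Each reference is geometric.* Fix a nondegenerate $p$. Suppose that $a_n\to p$ and $b_n=a_nk_n\to p$, with positive kernels $k_n$, and that $r_{a_n}$ is bounded away from zero. Let $\sigma_n$ be as in (5).

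If $\sigma_n\notin[0,1]$, then $H_{\sigma_n}(b_n)\ge1$, so $r_{a_n}\le h_{\sigma_n}(a_n)$. The ratio $p_1/p_0$ takes values on both sides of one. Hence the smallest entry of $h_\sigma(a_n)$ tends to zero as $|\sigma|\to\infty$, uniformly for large $n$. It follows that $\sigma_n$ is bounded, and so $H_{\sigma_n}(a_n)/H_{\sigma_n}(b_n)\to1$.

In each part of (5), the difference of the two sides has entries of one sign, and their sum tends to zero. Therefore
$$r_{a_n}-\bar h_{\sigma_n}(p)\to0\qquad\text{and}\qquad r_{b_n}-\bar h_{\sigma_n}(p)\to0.\tag{6}$$
Take $a_n=p$, let $k_n$ tend to the identity, and pass to a subsequence along which $\sigma_n$ converges. Then $r_p=\bar h_{\alpha(p)}(p)$ for a real number $\alpha(p)$, which is unique because $p$ is nondegenerate.

*Step 3: The exponent is continuous.* Let $\nu$ be the uniform distribution, and for small $\epsilon>0$ put $p_z^\epsilon=(p_z-\epsilon\nu)/(1-\epsilon)$. Then $p=p^\epsilon k_\epsilon$ for the positive kernel $k_\epsilon(u\mid w)=(1-\epsilon)1\{u=w\}+\epsilon\nu(u)$.

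View a pair as a matrix with two rows. The matrix $p^\epsilon$ has rank two, so it has a right inverse $(p^\epsilon)^+$. Every pair $b$ close enough to $p$ is then the image of $p^\epsilon$ under the positive kernel $k_\epsilon+(p^\epsilon)^+(b-p)$.

Fix one small $\epsilon$ and apply (5) to $a=p^\epsilon$ and such a $b$.

- If $\sigma\notin[0,1]$, the inequality $r_a\le h_\sigma(a)$ bounds $\sigma$ independently of $b$, and $r_b\ge h_\sigma(b)/H_\sigma(a)$.
- If $\sigma\in[0,1]$, the entries of $h_\sigma(b)/H_\sigma(a)$ are at least $\min_{z,w}b_z(w)$. The $\ell_1$ distance from this vector to $r_b$ is $|H_\sigma(b)/H_\sigma(a)-1|$, which is uniformly small when $\epsilon$ is small and $b$ is near $p$.

Thus $r_b$ is bounded away from zero on a neighbourhood of $p$.

Given $p_n\to p$, let $\epsilon_n\to0$ so slowly that both $p_n$ and $p$ are images of $a_n=p^{\epsilon_n}$ under positive kernels. Two applications of (6) give $r_{p_n}-r_{a_n}\to0$ and $r_p-r_{a_n}\to0$. So the rule is continuous at $p$. The exponent $\alpha(p)$ is the slope of $\log(r_p/p_0)$ against $\log(p_1/p_0)$, so it is continuous too.

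*Step 4: A rarely informative covariate barely changes the exponent.* For $\eta\in(0,1)$ and $M\ge0$, define a pair $o=o^{\eta,M}$ on $\{-1,0,1\}$ by
$$o_z(0)=1-\eta,\qquad o_1(\pm1)=o_0(\mp1)=\frac{\eta\,e^{\pm M/2}}{2\cosh(M/2)}.$$
Its log likelihood ratio at $u$ is $uM$. Let $T=\alpha(p\otimes o)$, so that the product pair has reference $\bar h_T(p)\otimes\bar h_T(o)$. By Step 1, $T=\alpha(p)$ when $M=0$. By Step 3, $T$ is continuous in $M$.

Evaluating (4) at $u=0$ shows that the entries of $\bar h_T(p)/H_T(o)-r_p$ have one sign. Hence
$$\big\|\bar h_T(p)/H_T(o)-r_p\big\|_1=|1/H_T(o)-1|.\tag{7}$$
Fix $\bar M$ and $\delta>0$. At the two values $T=\alpha(p)\pm\delta$ we have $\bar h_T(p)\ne r_p$, while $H_T(o)\to1$ as $\eta\to0$, uniformly for $M\le\bar M$. For small $\eta$, (7) therefore excludes both values for all $M\le\bar M$. The intermediate value theorem gives $|T-\alpha(p)|<\delta$. So for each fixed $M$,
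$$T\to\alpha(p)\quad\text{and}\quad H_T(o)\to1\qquad\text{as }\eta\to0.$$

*Step 5: The exponent is constant.* Fix $M>0$, let $T'=\alpha(o)$, and take $\eta$ so small that $|T-\alpha(p)|\le1$. Apply (4) to the other marginal of $p\otimes o$. For some $\sigma$,
$$\bar h_T(p)(w)\,\bar h_T(o)(u)\ \gtrless_\sigma\ \bar h_{T'}(o)(u)\,h_\sigma(p)(w).$$
If $\sigma\notin[0,1]$, summing over $u$ gives $\bar h_T(p)\le h_\sigma(p)$, which bounds $\sigma$. In all cases, then, $1/C_p\le H_\sigma(p)\le C_p$ for a constant $C_p$ that does not depend on $M$ or $\eta$. Summing over $w$ shows that
$$\text{either}\quad\bar h_{T'}(o)\le C_p\,\bar h_T(o)\qquad\text{or}\qquad\bar h_T(o)\le C_p\,\bar h_{T'}(o).$$
In the first case $\bar h_{T'}(o)(\pm1)\to0$ as $\eta\to0$, so $H_{T'}(o)=(1-\eta)/\bar h_{T'}(o)(0)\to1$. In the second case we use $H_{T'}(o)\ge1-\eta$. Since
$$\frac{\bar h_T(o)(u)}{\bar h_{T'}(o)(u)}=e^{(T-T')uM}\,\frac{H_{T'}(o)}{H_T(o)},$$
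taking $u=\pm1$ gives $e^{|T-T'|M}\le 2C_p$ in both cases, once $\eta$ is small. Consequently
$$\limsup_{\eta\to0}\big|\alpha(o^{\eta,M})-\alpha(p)\big|\le\frac{\log (2C_p)}{M}.$$
The pair $o^{\eta,M}$ does not depend on $p$. Any two nondegenerate pairs therefore satisfy $|\alpha(p)-\alpha(\tilde p)|\le\log(4C_pC_{\tilde p})/M$ for every $M$. Letting $M\to\infty$ completes the proof. ∎

### A.3 Proof of Theorem 3

Sufficiency is Theorem 1(a). For necessity, suppose that balancing never increases $\mathcal I$. We show that $\mathcal I$ is a strictly increasing function of some $R_\alpha$. Admissibility then follows from Theorem 1(a).

*Step 1: An elementary move.* For $n\ge2$, let $\epsilon^n=(\epsilon_0^n,\epsilon_1^n)=(0,1/n)$ and consider the binary pair $p_z^n(\pm)=(1\pm\epsilon_z^n)/2$. Write its reference as $(1\pm\varrho_n)/2$. The vector $d^n$ with entries $d_z^n=\varrho_n-\epsilon_z^n$ is bounded and nonzero. Pass to a subsequence along which $d^n/\|d^n\|\to u$.

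Take a pair $P$ and a function $\kappa$ with $|\kappa|<1$ and $E_{P_z}\kappa=\epsilon_z^n$ for both $z$. Attach a covariate $W$ that equals $\pm$ with probability $\{1\pm\kappa(x)\}/2$ in both groups. By property 2, applied in both directions, this leaves $\mathcal I$ unchanged.

The marginal pair of $W$ is $p^n$. Balancing $W$ and then discarding it gives a pair $P'$ with $\mathcal I(P')\le\mathcal I(P)$, where
$$\frac{P_z'(x)}{P_z(x)}=\sum_\pm\frac{1\pm\kappa(x)}2\cdot\frac{1\pm\varrho_n}{1\pm\epsilon_z^n}=1+\frac{\{\kappa(x)-\epsilon_z^n\}\,d_z^n}{1-(\epsilon_z^n)^2}.\tag{8}$$

*Step 2: Neutral paths.* Call a smooth path $P^\theta$, $\theta\in[0,1]$, of nondegenerate pairs *neutral* if, for a smooth family of functions $\kappa^\theta$,
$$\partial_\theta P_z^\theta(x)=u_z\,\kappa^\theta(x)P_z^\theta(x),\qquad E_{P_0^\theta}\kappa^\theta=E_{P_1^\theta}\kappa^\theta=0.$$
We claim that $\mathcal I$ takes the same value at both ends of such a path.

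For $P$ near the path, let $P^+=P^\top(PP^\top)^{-1}$ and define
$$\tilde\kappa(\theta,P)=\kappa^\theta-P^+P\kappa^\theta,\qquad \Phi_z(\theta,P)(x)=u_z\,\tilde\kappa(\theta,P)(x)\,P_z(x).$$
The field $\Phi$ is Lipschitz on a compact neighbourhood of the path, and the path solves $\partial_\theta P=\Phi(\theta,P)$.

For large $n$, the function $\kappa=n^{-1/2}\tilde\kappa(\theta,P)+P^+\epsilon^n$ meets the requirements of Step 1. With $t_n=n^{-1/2}\|d^n\|\to0$, equation (8) reads
$$P'=P+t_n\{\Phi(\theta,P)+o(1)\},$$
uniformly on that neighbourhood. Starting at $P^0$, apply this move $\lfloor1/t_n\rfloor$ times, at $\theta=0,t_n,2t_n,\dots$. This is an Euler scheme with local error $o(t_n)$. By the discrete Gronwall inequality, it stays in the neighbourhood and its endpoint converges to $P^1$.

No move increases $\mathcal I$, so continuity gives $\mathcal I(P^1)\le\mathcal I(P^0)$. The reversed path is also neutral, which proves the claim.

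*Step 3: The order $\alpha$.* Suppose that $u_0=u_1$. Then the dilutions of a nondegenerate pair, with factor running from $1/2$ to $1/4$, form a neutral path. But the endpoint arises from the starting point by a dilution followed by merging two values, so it has strictly smaller $\mathcal I$. This contradiction shows that $u_0\ne u_1$. Rescaling $u$ does not change which paths are neutral, so we may take $u_z=z-\alpha$ for some real $\alpha$.

*Step 4: Level sets of $R_\alpha$.* For a nondegenerate $P$, put
$$\ell=\log(P_1/P_0),\qquad\Lambda(\beta)=\log\sum_x\bar h_\alpha(P)\,e^{\beta\ell},\qquad P_z^{[\beta]}\propto\bar h_\alpha(P)\,e^{(z-\alpha)\beta\ell}.$$
Then $P^{[1]}=P$, and $P^{[0]}$ is degenerate. Direct calculation gives
$$j(\beta):=R_\alpha(P^{[\beta]})=\frac{\Lambda((1-\alpha)\beta)}{1-\alpha}+\frac{\Lambda(-\alpha\beta)}{\alpha},$$
read as a limit when $\alpha\in\{0,1\}$. Since $\Lambda$ is strictly convex, for $\beta>0$ we have
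$$j'(\beta)=\Lambda'((1-\alpha)\beta)-\Lambda'(-\alpha\beta)=E_{P_1^{[\beta]}}\ell-E_{P_0^{[\beta]}}\ell>0.$$

Let $\tilde P$ satisfy $R_\alpha(\tilde P)=R_\alpha(P)=R$, and define $\tilde\ell$ and $\tilde j$ likewise. Consider the ray $(\beta,\tilde\beta)=b(1-\theta,\theta)$ for $\theta\in[0,1]$. Along it, $j(\beta)+\tilde j(\tilde\beta)$ vanishes at $b=0$, has positive derivative for $b>0$, and is at least $R$ at $b=1/\max(\theta,1-\theta)$. The implicit function theorem gives a smooth curve $(\beta(\theta),\tilde\beta(\theta))$ from $(1,0)$ to $(0,1)$ on which this sum equals $R$.

Along this curve the product pair $P^{[\beta]}\otimes\tilde P^{[\tilde\beta]}$ is nondegenerate. Its logarithmic derivative in group $z$ is $(z-\alpha)(f-E_zf)$, where $f=\beta'\ell+\tilde\beta'\tilde\ell$ and $E_z$ is the expectation in that group. Moreover,
$$E_1f-E_0f=\beta'j'(\beta)+\tilde\beta'\tilde j'(\tilde\beta)=0.$$
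The path is therefore neutral. Its ends are $P$ and $\tilde P$, each with an uninformative independent covariate attached, so $\mathcal I(P)=\mathcal I(\tilde P)$.

By property 2, all degenerate pairs share one value of $\mathcal I$, which is its minimum. Thus $\mathcal I$ is a function of $R_\alpha$. The dilutions of $P$ attain every divergence in $(0,R_\alpha(P))$, so property 3 makes this function strictly increasing. ∎

### A.4 Proof of Proposition 2

Let $\hat\psi$ be $\psi$ with estimated nuisance functions and the true $\gamma^{\Delta S}$. Then
$$\hat\gamma^{\Delta S}-\gamma^{\Delta S}=\mathbb E_n\hat\psi\big/\mathbb E_n[D\hat\omega],$$
and the denominator converges in probability to $E[D\omega]>0$.

Work within one fold, conditionally on its training data. Under Assumption 2, $\psi$ is Lipschitz in the nuisance values, so $\|\hat\psi-\psi\|=o_p(1)$. Chebyshev's inequality gives $(\mathbb E_n-E)(\hat\psi-\psi)=o_p(n^{-1/2})$.

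It remains to bound $E\hat\psi$. First,
$$E[\hat\xi\mid X,Z]=e\,(m_1-m_0)+\frac{(e-\hat e)(m_0-\hat m_0)}{1-\hat e}.$$
Let $q(W)$ be the value of $\hat\omega/\omega$ at $Z=1$. Its value at $Z=0$ is $1/q(W)$. Conditioning on $D=1$ and $W$ gives
$$E\hat\psi=E\Big[Ds\Big\{2(q-q^{-1})(\bar\Delta-\hat{\bar\Delta})+(q+q^{-1})(\Delta_1-\Delta_0-\gamma^{\Delta S})\Big\}\Big]+O\big(\|\hat e-e\|\,\|\hat m_0-m_0\|\big).$$
By the definition of $\gamma^{\Delta S}$, we may replace $q+q^{-1}$ by $q+q^{-1}-2=(q-1)^2/q$. Since $|q-1|=O(|\hat\pi-\pi|)$, Assumption 2 gives $E\hat\psi=o_p(n^{-1/2})$. The same identity at the true nuisance functions gives $E\psi=0$. The result follows from the central limit theorem and Slutsky's lemma. ∎
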